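\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Motif Correlation Clustering Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gleich, Veldt and Wirth that LP rounding yields a $4(k-1)$-approximation for MotifCC, that is, for correlation clustering of $k$-tuples with probability weights. The proof sorts the nodes by distance from the pivot and compares hyperedges that differ in a single node. It needs no counting of tuples and treats all $k\ge2$ together.

The same argument shows that a larger rounding radius gives a $2k$-approximation. This factor was previously obtained from a linear program with $\Theta(n^{2k-1})$ constraints, whereas the one used here has $O(n^k+n^3)$.
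\end{abstract}

\section{Introduction}
In \textsc{Correlation Clustering}~\cite{BBC}, each pair of nodes has one penalty for being separated and another for being placed together, and we look for a clustering of least total penalty. \textsc{Motif Correlation Clustering} (\textsc{MotifCC}), due to Li et al.~\cite{LDPM}, attaches these penalties to $k$-tuples. The main algorithmic theorem of Gleich, Veldt and Wirth~\cite[Theorem~4]{GVW} says that if the two penalties of every tuple sum to one, then the rounding procedure of Charikar, Guruswami and Wirth~\cite{CGW}, with suitable parameters, is a $4(k-1)$-approximation.

The procedure makes its decisions by looking at an average over \emph{nodes}, while the objective is a sum over \emph{tuples}. Much of the original proof is spent converting the first into the second. We avoid the conversion by fixing $k-1$ nodes of a tuple and letting only its nearest, or its farthest, node vary. Every sum we meet is then already a sum over nodes.

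\paragraph{Our results}
\begin{enumerate}
\item We reprove the $4(k-1)$ guarantee in about a page, for the same LP, algorithm and parameters, with arbitrary pivots. No earlier result is assumed.
\item With no further work, the proof gives a factor of $2k$ for a different radius, also when motifs of several sizes up to $k$ are mixed. To our knowledge this is new for this LP when $k\ge3$. For $k=3$ it lowers the factor from $8$ to $6$.
\end{enumerate}
The Appendix is independent of the rest. It gives an elementary proof of the other principal result of~\cite{GVW}, the logarithmic lower bound on the integrality gap for \textsc{LambdaCC}.

\section{Background and Previous Results}
Let $V$ be a set of $n$ nodes, let $k\ge2$, and let $E_k$ be the family of all $k$-element subsets of $V$, called \emph{hyperedges}. Each $e\in E_k$ has weights $w_e^+,w_e^-\ge0$. A clustering \emph{cuts} $e$ if no cluster contains all of $e$. It pays $w_e^+$ if it cuts $e$, and $w_e^-$ otherwise. The weights satisfy \emph{probability constraints} if $w_e^++w_e^-=1$ for all $e$.

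The relaxation used in~\cite{LDPM,GVW} has a variable $x_e$ for each hyperedge and a distance $x_{ij}=x_{ji}$ for each pair of nodes, with $x_{ii}=0$:
\begin{equation}\label{eq:lp}
\begin{array}{lll}
\text{minimize} & \sum_{e\in E_k} \bigl(w_e^+x_e+w_e^-(1-x_e)\bigr)\\[2pt]
\text{subject to} & x_{ij}\le x_{vi}+x_{vj} & \text{for all } i,j,v\in V,\\
& 0\le x_{ij}\le x_e\le1 & \text{for all } e\in E_k \text{ and } i,j\in e,\\
& (k-1)\,x_e\le\sum_{\{i,j\}\subseteq e}x_{ij} & \text{for all } e\in E_k.
\end{array}
\end{equation}
A cut hyperedge contains at least $k-1$ separated pairs, so every clustering gives a feasible $0/1$ solution of the same cost. The LP optimum is therefore a lower bound, computable in polynomial time for constant $k$.

\paragraph{Earlier analyses}
For $k=2$, Charikar et al.~\cite{CGW} proved a factor of $4$ on unweighted instances, and Puleo and Milenkovic~\cite{PM} extended it to probability constraints. Li et al.~\cite{LDPM} obtained $9$ for $k=3$. The proof of $4(k-1)$ in~\cite{GVW} rests on two binomial double-counting arguments (Lemmas~6 and~7 there), the second of which classifies tuples by how many of their nodes lie near the pivot. That proof also defers to~\cite{CGW} for mistakes inside clusters when $k=2$. Li, Puleo and Milenkovic~\cite{LPM} later proved a factor of $k^2$ for LP~\eqref{eq:lp}. Through an analysis with seven cases, they also reached $2k$ for a different LP with $\Theta(n^{2k-1})$ constraints.

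\paragraph{What we borrow}
Charging each round's mistakes to the LP is the method of Charikar et al. Sorting by distance from the pivot and averaging over a prefix is also their idea. They use it for the edges inside a cluster when $k=2$, as do Puleo and Milenkovic. Lemma~\ref{lem:star} and its one-line proof are from~\cite[Lemma~5]{GVW}. Our contribution is a grouping of hyperedges under which sorting handles every kind of mistake for every $k$. The improvement to $2k$ comes from applying Lemma~\ref{lem:star} at a node other than the pivot.

\section{Motif Correlation Clustering}
\subsection{The $4(k-1)$ and $2k$ approximations}
Algorithm~\ref{alg} is Algorithm~1 of~\cite{GVW}, with its second parameter $\delta$ set to $1/2$ as in their theorem.

\begin{algorithm}[ht]
\caption{CGW rounding with radius $\gamma$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a feasible solution $x$ of LP~\eqref{eq:lp}
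\State $W\gets V$
\While{$W\ne\varnothing$}
\State Pick any pivot $u\in W$ and let $T\gets\{i\in W\setminus\{u\}: x_{ui}\le\gamma\}$
\State \textbf{if} $\sum_{i\in T}x_{ui}<\frac{\gamma}{2}|T|$ \textbf{then} $S\gets\{u\}\cup T$ \textbf{else} $S\gets\{u\}$
\State Output the cluster $S$ and set $W\gets W\setminus S$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $0<\gamma\le1/k$, and let the weights satisfy probability constraints. For every choice of pivots, Algorithm~\ref{alg} returns a clustering of cost at most $2/\gamma$ times the LP value of $x$. In particular, for optimal $x$ it is a $4(k-1)$-approximation when $\gamma=1/(2(k-1))$, and a $2k$-approximation when $\gamma=1/k$.
\end{theorem}

The proof splits the hyperedges into groups that pay for their own mistakes. If a round outputs a singleton, we group hyperedges that differ only in their node farthest from the pivot. Otherwise we group those that differ only in their nearest node. We need one consequence of the LP constraints.

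\begin{lemma}\label{lem:star}
For every hyperedge $e$ and every node $v$, we have $x_e\le\sum_{i\in e}x_{vi}$.
\end{lemma}
\begin{proof}
$(k-1)x_e\le\sum_{\{i,j\}\subseteq e}x_{ij}\le\sum_{\{i,j\}\subseteq e}(x_{vi}+x_{vj})=(k-1)\sum_{i\in e}x_{vi}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $\beta=\gamma/2$, so that $2k\beta\le1$. Let the \emph{surplus} $s(e)$ be the LP cost of $e$ minus $\beta$ times what the algorithm pays for $e$. We must show that the total surplus is nonnegative. Since $w_e^++w_e^-=1$,
\begin{align}
s(e)&=w_e^+(x_e-\beta)+w_e^-(1-x_e)\ \ge\ \min\{x_e-\beta,\ 1-x_e\} &&\text{if $e$ is cut,}\label{eq:cut}\\
s(e)&=w_e^+x_e+w_e^-(1-\beta-x_e)\ \ge\ \min\{x_e,\ 1-\beta-x_e\} &&\text{otherwise.}\label{eq:uncut}
\end{align}

Assign each hyperedge to the first round that removes one of its nodes. Fix a round. Its hyperedges are all the $k$-subsets of $W$ that meet $S$, and it suffices to show that their total surplus is nonnegative. Write $d_i=x_{ui}$ and list $W$ in nondecreasing order of $d_i$, starting with $u$. Then $\{u\}\cup T$ is a prefix of the list. We will use the fact that, in a sorted list, passing to a prefix cannot raise the mean and passing to a suffix cannot lower it. We abbreviate $R\cup\{i\}$ to $R+i$.

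\paragraph{Singleton Clusters}
Here $\sum_{z\in T}(d_z-\beta)\ge0$, so the same inequality holds over every suffix of $T$. Each hyperedge of the round contains $u$ and is cut. Write it as $e=R+z$, where $z$ is its last node, and note that $x_e\ge d_z$.

If $z\notin T$, then $x_e>2\beta$, and $s(e)\ge0$ by~\eqref{eq:cut}. If $z\in T$, then Lemma~\ref{lem:star} at $u$ gives $x_e\le2(k-1)\beta\le1-2\beta$, so
\[
s(e)\ge\min\{d_z-\beta,\ 2\beta\}=d_z-\beta .
\]
For fixed $R$, the possible $z\in T$ are exactly those that follow all of $R$. They form a suffix of $T$, so these surpluses have a nonnegative sum.

\paragraph{Non-Singleton Clusters}
Here $S=\{u\}\cup T$ and $\sum_{a\in S}(\beta-d_a)\ge0$, so the same inequality holds over every prefix of $S$. Write each hyperedge of the round as $e=R+a$, where $a$ is its first node, and fix $R$. The possible $a$ are exactly the nodes of $S$ that precede all of $R$. They form a prefix $P$ of $S$.

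We show that $\sum_{a\in P}s(R+a)\ge0$. We may assume that $s(R+b)<0$ for some $b\in P$, and it is then enough to prove that
\begin{equation}\label{eq:goal}
s(e)\ge\beta-d_a\qquad\text{for every $e=R+a$ with $a\in P$.}
\end{equation}
Let $z$ be the last node of $R$, and note that $x_e\ge x_{az}\ge d_z-d_a$.

\emph{If $z\notin S$}, then $d_z>2\beta$ and all these hyperedges are cut. Since $s(R+b)<0$, \eqref{eq:cut} forces $x_{R+b}<\beta$, so every node of $R$ is within distance $\beta$ of $b$. Also $x_{ba}\le d_b+d_a\le2\beta+d_a$. Using Lemma~\ref{lem:star} at $b$ for the upper bound,
\[
2\beta-d_a\ \le\ x_e\ \le\ (k+1)\beta+d_a\ \le\ 1-\beta+d_a .
\]
Substituting in~\eqref{eq:cut} gives~\eqref{eq:goal}.

\emph{If $z\in S$}, then $d_z\le2\beta$ and none of these hyperedges is cut. Since $s(R+b)<0$, Lemma~\ref{lem:star} at $u$ and~\eqref{eq:uncut} give $kd_z\ge x_{R+b}>1-\beta\ge k\beta$, so $d_z>\beta$. Using Lemma~\ref{lem:star} at $u$ for the upper bound,
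\[
\beta-d_a\ \le\ x_e\ \le\ 2(k-1)\beta+d_a\ \le\ 1-2\beta+d_a .
\]
Substituting in~\eqref{eq:uncut} gives~\eqref{eq:goal}, and the theorem is proved. \qed

\medskip
The theorem also applies to the two variants considered in~\cite{GVW}.

\paragraph{Extension 1}
In the mixed problem, the objective is a nonnegative combination of \textsc{MotifCC} objectives for sizes $t=2,\dots,k$, and the relaxations for the different sizes share the distances $x_{ij}$. The algorithm reads only these distances, and $\gamma\le1/k\le1/t$. Applying Theorem~\ref{thm:main} to each size and summing gives the same factor $2/\gamma$.

\paragraph{Extension 2}
Suppose only that $w_e^+\le1\le w_e^++w_e^-$. After scaling, this covers weights $(w_e^+,w_e^-)\in\{(1-\lambda,0),(0,\lambda)\}$ with $1/2\le\lambda<1$. The factor $2/\gamma$ still holds if $\gamma\le2/(2k+1)$, a range that includes $1/(2(k-1))$ for $k\ge3$. To see this, apply Theorem~\ref{thm:main} to the weights $(w_e^+,1-w_e^+)$. The remaining negative weight is paid only on uncut hyperedges. These have $x_e\le2k\beta\le1-\beta$ by Lemma~\ref{lem:star}, so the LP pays at least a $\beta$ fraction of that weight.

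\section{Discussion}
Once hyperedges are grouped by $k-1$ of their nodes, the hypergraph analysis is no harder than the graph analysis: the common set $R$ plays the part of one endpoint of an edge. The probability constraints enter only through~\eqref{eq:cut} and~\eqref{eq:uncut}.

We do not settle the question, raised in~\cite{GVW}, of whether a factor independent of $k$ is possible. Such a factor cannot be proved against LP~\eqref{eq:lp}. On $k+1$ nodes, give two hyperedges the weights $(1,0)$ and all others $(0,1)$, so that every clustering pays at least $1$. Setting all distances to $2/k$, with $x_e=2/k$ on those two hyperedges and $x_e=1$ on the others, is feasible and costs $4/k$.

\appendix
\section{The \textsc{LambdaCC} Integrality Gap Without Expanders}
In \textsc{LambdaCC} on a graph $G$, a clustering pays $1-\lambda$ for each edge between clusters and $\lambda$ for each non-adjacent pair inside a cluster. Its relaxation is LP~\eqref{eq:lp} with $k=2$ and these weights. For $k=2$ and any nonnegative weights, the integrality gap is $O(\log n)$~\cite{DEFI}. Gleich et al.~\cite[Theorem~1]{GVW} show that this order is attained for some $\lambda$. Their proof uses expanders, an auxiliary LP and an earlier theorem on sparsest cuts. Jafarov et al.~\cite{JKMM} give a more direct argument for a related weight model, also with expanders.

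The hypercube suffices. Both ingredients below are standard: a truncated shortest-path metric, and a weak form of the cube's edge-isoperimetric inequality~\cite{Har}, which we prove.

\begin{theorem}
On the hypercube with $n=2^m$ nodes and $\lambda=n^{-1/5}$, the \textsc{LambdaCC} relaxation has integrality gap $\Omega(\log n)$.
\end{theorem}
\begin{proof}
\emph{The LP pays $O(n)$.} The metric $x_{ij}=\min\{1,\,40\operatorname{dist}(i,j)/m\}$ is feasible, and the $nm/2$ edges cost at most $20n$. A non-edge costs at most $\lambda$, and costs nothing if its ends are farther apart than $m/40$. The number of nodes within that distance of a given node is
\[
\sum_{j\le m/40}\binom mj\le40^{m/40}\Bigl(1+\frac1{40}\Bigr)^m\le120^{m/40}\le2^{m/5}=\frac1\lambda .
\]
So the non-edges cost at most $n$ in total.

\emph{Every clustering pays $\Omega(nm)$.} A nonempty set $C$ spans at most $|C|\log_2|C|$ edges. Indeed, if $|C|>1$, split $C$ along a coordinate into parts of sizes $1\le p\le q$. At most $p$ edges join the parts, and $p+p\log_2p+q\log_2q\le(p+q)\log_2(p+q)$, so induction applies.

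Clusters of size at most $n^{1/4}$ therefore contain at most $nm/4$ edges in total. At least $nm/4$ edges remain, and each is either cut, at cost $1-\lambda$, or lies in a larger cluster. A larger cluster $C$ contains at most $m|C|/2$ edges and pays at least $\lambda(n^{1/4}-1-m)|C|/2$ for its non-edges. For large $m$ this is at least $1$ per edge it contains. The clustering thus pays at least $(1-\lambda)nm/4$.
\end{proof}

\end{document}
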